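# EXACT LINE SEARCH CAN BE POLYNOMIALLY SLOWER THAN WOLFE LINE SEARCH FOR A SUBSPACE THREE-TERM CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace three-term conjugate gradient direction of Chen and Yang is derived for exact line searches but is used with Wolfe line searches. We ask which search gives the better iteration complexity. On convex functions with Lipschitz gradient and bounded level set, the worst-case number of iterations needed to reach a small accuracy $\varepsilon$ with exact searches is shown to be $\Theta(\varepsilon^{-3})$. Every Wolfe search needs only $O(\varepsilon^{-1})$ iterations, provided that the acceleration step is omitted and descent is secured by a restart test. Neither change affects the method with exact searches. For $\mu$-strongly convex functions with a fixed Lipschitz constant, the corresponding counts per digit are $\Theta(\mu^{-3/2})$ and $O(\mu^{-1})$ as $\mu\to0$. The lower bounds hold in three variables and fail in two.

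**Keywords.** three-term conjugate gradient method; subspace; exact line search; Wolfe line search; worst-case complexity.

**AMS subject classifications.** 65K05; 90C25; 90C60.

## 1. Introduction

We study the problem

$$\min\ f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex and has an $L$-Lipschitz gradient. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, beginning with $d_0=-g_0$. Throughout, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search is *exact* if $\alpha_k$ minimizes $f$ along $d_k$, that is,

$$g_{k+1}^{\mathrm T}s_k=0. \tag{1.2}$$

In computation one usually settles for the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\, g_k^{\mathrm T}s_k, \tag{1.3}$$

$$g_{k+1}^{\mathrm T}s_k\ge\sigma\, g_k^{\mathrm T}s_k, \tag{1.4}$$

with $0<\rho<\sigma<1$. The strong Wolfe conditions also require $|g_{k+1}^{\mathrm T}s_k|\le\sigma|g_k^{\mathrm T}s_k|$.

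Yuan and Stoer [11] obtained search directions from a quadratic model on $\mathrm{span}\{g_{k+1},s_k\}$, and Andrei [1] added $y_k$ to this subspace. Chen and Yang [2] used a scaled estimate of the model Hessian to obtain the method STCG. They simplified its coefficients by means of (1.2) and then ran it with (1.3)–(1.4). Their convergence theorem concerns strongly convex functions and gives no rate. It is natural to ask how much the method loses when it is deprived of the line search for which it was derived.

Several rates are known for other methods. Let $f$ be $\mu$-strongly convex and put $\kappa=L/\mu$. Steepest descent with exact searches needs $\Theta(\kappa)$ iterations per digit in the worst case [4]. Kuruzov, Dorofeev and Gasnikov [7] proved a lower bound of the same order for exact subspace minimization with short memory. Das Gupta, Freund, Sun and Taylor [3] analyzed the Polak–Ribière–Polyak and Fletcher–Reeves methods with exact searches, and expressed the expectation that inexact searches would not improve the guarantees. The closest results are those of Jin, Jiang and Mokhtari for BFGS with initial matrix $LI$. Their global linear rates correspond to $O(\kappa^{3/2})$ iterations per digit with exact searches [5] and $O(\kappa)$ with Wolfe searches [6]. Both are upper bounds, so they do not show that exact searches are actually slower.

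We prove such a separation for STCG, and we determine its complexity with exact searches up to absolute constants. Let $D$ bound the diameter of the initial level set, and let $E_0$ be the initial error in $f$. The worst-case numbers of iterations needed to reduce this error to $\varepsilon$ are as follows.

| Function class | Exact search | Any Wolfe search |
|---|---|---|
| convex | $\Theta(LD^6/\varepsilon^3)$ | $O((1+L)D^2/\varepsilon)$ |
| strongly convex | $\Theta\big(\frac{\sqrt\kappa}{\mu}\ln\frac{E_0}{\varepsilon}\big)$ | $O\big(\frac{1+L}{\mu}\ln\frac{E_0}{\varepsilon}\big)$ |

The first lower bound requires $\varepsilon\le cD^2\min\{1,L\}$. The second requires $\mu\le c\min\{L,1/L\}$ and $\varepsilon\le cE_0$. Here $c>0$ is an absolute constant. The Wolfe bounds have constants depending on $\rho$ and $\sigma$. They refer to Algorithm 2.1 below, which has a restart test and no acceleration step. With exact searches that algorithm produces the iterates of [2].

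The bounds are not homogeneous in $f$, because the STCG iterates change when $f$ is multiplied by a constant. For $L=1$ the second row compares $\kappa^{3/2}$ with $\kappa$. We know of no earlier polynomial separation of this kind for a conjugate gradient method.

Section 2 states the algorithm. Section 3 derives the upper bounds from one inequality for consecutive search angles. Section 4 constructs the worst-case functions, and Section 5 concludes.

## 2. The subspace three-term conjugate gradient algorithm

In this section we write $g,s,y$ for $g_{k+1},s_k,y_k$ and assume $s^{\mathrm T}y>0$, as follows from (1.2) or (1.4) along a descent direction. The direction of [2, (2.2) and (2.16)] is $-g+as+by$, where

$$a=\frac{g^{\mathrm T}y}{s^{\mathrm T}y}-(\gamma-1)\frac{g^{\mathrm T}y}{\|y\|^2},\qquad b=(\gamma-1)\frac{(s^{\mathrm T}y)(g^{\mathrm T}y)}{\|y\|^4},\qquad \gamma=\frac{\|y\|^2}{s^{\mathrm T}y}.$$

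Put

$$t=\frac{g^{\mathrm T}y}{\|y\|^2},\qquad \nu=\frac{g^{\mathrm T}s}{s^{\mathrm T}y},\qquad p=g-ty. \tag{2.1}$$

Then $a=t$ and $b=(1-1/\gamma)t$, so the direction is

$$d(g,s,y)=\Big(I-\frac{yy^{\mathrm T}}{\|y\|^2}\Big)(-g+ts)=-p+t\Big(s-\frac{s^{\mathrm T}y}{\|y\|^2}y\Big). \tag{2.2}$$

**Algorithm 2.1**

Step 0. Given $x_0$, put $d_0=-g_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Find $\alpha_k$ by the chosen line search, exact or Wolfe, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Compute $t$ and $\nu$ by (2.1). If $|\nu|>|t|/2$, restart with $d_{k+1}=-g_{k+1}$. Otherwise put $d_{k+1}=d(g_{k+1},s_k,y_k)$.

Step 4. Increase $k$ by one and return to Step 1.

**LEMMA 2.1.** *The vector $d=d(g,s,y)$ satisfies $y^{\mathrm T}d=0$, $\|d\|\le\|p\|+|t|\|s\|$ and*

$$-g^{\mathrm T}d=\|p\|^2+t(t-\nu)\,s^{\mathrm T}y. \tag{2.3}$$

*In particular, Algorithm 2.1 generates descent directions.*

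*Proof.* The matrix in (2.2) is the orthogonal projector onto $y^\perp$, which gives the first two claims. Multiplying (2.2) by $g^{\mathrm T}$ gives (2.3). If $|\nu|\le|t|/2$, then $t(t-\nu)\ge t^2/2$. Finally, $p$ and $t$ both vanish only if $g=0$. ∎

**REMARK 2.1.** With exact searches $\nu=0$, so there is no restart, and the acceleration step of [2] has factor one. When $g,s,y$ span a plane, [2] uses the Hestenes–Stiefel direction. That direction and (2.2) are then descent directions in this plane orthogonal to $y$, so they define the same ray. Hence the iterates with exact searches are those of [2].

**REMARK 2.2.** The Wolfe conditions alone do not make (2.2) a descent direction. The vectors $g=(1,1,0)$, $y=(10,0,0)$ and $s=(20,20,1)$ describe a step on a strictly convex quadratic that satisfies (1.3)–(1.4) with $\rho=0.35$ and $\sigma=0.5$. Yet $g^{\mathrm T}d=1$. The argument of [2, Lemma 2.1] compares $d$ with $0$, which need not lie in the affine plane $-g+\mathrm{span}\{s,y\}$. This is the reason for the test in Step 3.

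## 3. Convergence analysis

**ASSUMPTION 3.1.** *The function $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and the set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.*

**ASSUMPTION 3.2.** *The function $f$ is $\mu$-strongly convex.*

The second assumption is used only where stated. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and write

$$E_k=f(x_k)-\min f,\quad F_k=E_k-E_{k+1},\quad q_k=-g_k^{\mathrm T}s_k,\quad m_k=\frac{q_k}{\|s_k\|}=\|g_k\|\cos\theta_k .$$

**LEMMA 3.1.** *Suppose that the steps of Algorithm 2.1 satisfy (1.4) with some $\sigma\in[0,1)$, where $\sigma=0$ covers exact searches. If $g_{k+1}\ne0$, then*

$$\cos\theta_{k+1}\ge\frac{(1-\sigma)\|g_k\|}{6\|y_k\|+\sqrt{q_k}}\cos\theta_k. \tag{3.1}$$

*Consequently, if $N\ge1$ and $g_N\neq0$, then*

$$\frac1N\sum_{k=0}^{N-1}\frac{\|y_k\|^2+q_k}{\|g_k\|^2}\ge\frac{(1-\sigma)^2}{37}. \tag{3.2}$$

*Proof.* We use the notation of Section 2, with $q=q_k$, $m=m_k$ and $\Delta=s^{\mathrm T}y$. By (1.4) we have $(1-\sigma)q\le\Delta$, and hence $(1-\sigma)m\le\|y\|$.

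Case I. A restart occurs. Then $\cos\theta_{k+1}=1$, and (3.1) follows from the last inequality.

Case II. No restart occurs. Since $p^{\mathrm T}s=(\nu-t)\Delta$, we have $|t|\Delta\le2\|p\|\|s\|$, and so $(1-\sigma)|t|m\le2\|p\|$. Put $S=\|p\|^2+t^2\Delta$. Then

$$\begin{aligned}(1-\sigma)m\|g\|\|d\|&\le(1-\sigma)(\|p\|+|t|\|y\|)(m\|p\|+|t|q)\\&\le3\|y\|\|p\|^2+t^2\Delta\|y\|+\|p\||t|\sqrt{q\Delta}\\&\le\big(3\|y\|+\tfrac12\sqrt q\big)S.\end{aligned}$$

By (2.3), $-g^{\mathrm T}d\ge S/2$. This proves (3.1).

Now multiply (3.1) over $k<N$ and use $\cos\theta_0=1\ge\cos\theta_N$. Since $(6\|y\|+\sqrt q)^2\le37(\|y\|^2+q)$, the arithmetic–geometric mean inequality gives (3.2). ∎

Passing from a product to an average in this way is familiar from the analysis of BFGS; see [5] and its references. We shall combine (3.2) with the standard inequality

$$f(x)-f(x')-\nabla f(x')^{\mathrm T}(x-x')\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2L}. \tag{3.3}$$

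Assumption 3.1 gives $\|g_k\|\ge E_k/D$, and Assumption 3.2 gives $\|g_k\|^2\ge2\mu E_k$. Comparison with integrals gives

$$\sum_{k<N}\frac{F_k}{E_k}\le\ln\frac{E_0}{E_N},\qquad\sum_{k<N}\frac{F_k}{E_k^2}\le\frac1{E_N},\qquad\sum_{k<N}\frac{F_k}{E_k^4}\le\frac1{3E_N^3}. \tag{3.4}$$

**THEOREM 3.1.** *Let Assumption 3.1 hold, let Algorithm 2.1 use Wolfe searches, and put $C_W=74/(\rho(1-\sigma)^2)$. If $E_N>0$, then*

$$N\le C_W\frac{(1+L)D^2}{E_N}.$$

*Under Assumption 3.2 we also have $N\le C_W\frac{1+L}{\mu}\ln\frac{E_0}{E_N}$.*

*Proof.* Inequality (3.3) with $x=x_{k+1}$ and $x'=x_k$ gives $\|y_k\|^2\le2Lq_k$. Condition (1.3) gives $q_k\le F_k/\rho$. Hence $\|y_k\|^2+q_k\le2(1+L)F_k/\rho$. Insert this and the lower bounds on $\|g_k\|$ into (3.2), and apply (3.4). ∎

**THEOREM 3.2.** *Let Assumption 3.1 hold and let Algorithm 2.1 use exact searches. If $E_N>0$, then*

$$N\le\max\Big\{\frac{148LD^2}{E_N},\ \frac{3700LD^6}{E_N^3}\Big\}.$$

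*Under Assumption 3.2 we also have $N\le37\frac{L+\sqrt\kappa}{\mu}\ln\frac{E_0}{E_N}$.*

*Proof.* By (1.2) and (3.3), $\|y_k\|^2\le2LF_k$. Thus $q_k=s_k^{\mathrm T}y_k\le D\sqrt{2LF_k}$. From (3.2), (3.4) and the Cauchy–Schwarz inequality,

$$\frac1{37}\le\frac{2LD^2}{NE_N}+D^3\sqrt{\frac{2L}{3NE_N^3}} .$$

One of the two terms is at least $1/74$, which gives the first bound.

Under Assumption 3.2, (1.2) also gives $\|s_k\|^2\le2F_k/\mu$. Hence $q_k\le2\sqrt\kappa F_k$, a weaker form of an inequality in [5, Lemma 3]. The second bound now follows from (3.2) and (3.4). ∎

**REMARK 3.1.** Let $n=2$ and let the searches be exact. Then $d$ is parallel to $p$. Computing the area spanned by $g$ and $y$ in two ways gives $\cos\theta_{k+1}=\|p\|/\|g\|=m_k/\|y\|$. The term $q_k$ therefore drops out of (3.2), and the bounds become $O(LD^2/E_N)$ and $O(\kappa\ln(E_0/E_N))$.

The next result shows that, in the strongly convex case, the advantage of inexact searches does not depend on our choice of restart test.

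**THEOREM 3.3.** *Let Assumptions 3.1 and 3.2 hold, and put $\Lambda=(1+L)/\mu$. Use strong Wolfe searches, and change Step 3 so that it restarts only when (2.2) is not a descent direction. If $E_N>0$, then*

$$N\le C\Lambda(1+\ln\Lambda)\Big(1+\ln\frac{E_0}{E_N}\Big),$$

*where $C$ depends only on $\rho$ and $\sigma$.*

*Proof.* Call step $k$ short if $(1+L)q_k\le\eta\|g_k\|^2$, where $\eta=\eta(\sigma)>0$ is small. In the notation of Lemma 3.1 we have $\|y\|^2\le2Lq$, $\Delta\le2q$ and $|\nu|\le\sigma/(1-\sigma)$. For a short step we also have $\|g\|\ge\|g_k\|/2$, and we claim that

$$\cos\theta_{k+1}\ge\frac{m}{C_\sigma\sqrt{(1+L)q}} \tag{3.5}$$

with $C_\sigma$ independent of $\eta$.

If $|\nu|\le|t|/2$, this follows from Case II above. Otherwise $|t|\le2\sigma/(1-\sigma)$, and (2.3) gives

$$-g^{\mathrm T}d=\|g\|^2-t^2\|y\|^2+t(t-\nu)\Delta\ge\|g\|^2/2.$$

Therefore $m/\cos\theta_{k+1}\le2m+2|t|q/\|g\|$. Since $(1-\sigma)m\le\sqrt{2Lq}$ and $q/\|g\|\le2\sqrt q$, we obtain (3.5).

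For small $\eta$, (3.5) implies $\cos\theta_{k+1}\ge2\cos\theta_k$. Since $\mu\|s\|^2\le\Delta\le2q$, it also implies $\cos\theta_{k+1}\ge1/(C_\sigma\sqrt{2\Lambda})$. Hence at most $O(1+\ln\Lambda)$ consecutive steps are short. Every other step has $F_k\ge2\rho\eta E_k/\Lambda$, and (3.4) bounds the number of such steps. ∎

## 4. Worst-case examples

We now show that Theorem 3.2 is sharp. In our examples the iterates wind around a large, almost horizontal hexagon while the gradients are almost vertical. The upward and downward displacements nearly cancel on each circuit.

Near-cycles with gradients transverse to the cycle go back to the nonconvex examples of Powell [9] and Mascarenhas [8]. The plan of interpolating a self-similar tail together with an initial segment is also used in [7]. The orbit and the initial segments below are specific to (2.2).

In this section $c$, $C$ and the constants in $O(\cdot)$ are absolute. We write vectors of $\mathbb R^3$ as pairs in $\mathbb R^2\times\mathbb R$, and put $e_3=(0,0,1)$ and $J=\mathrm{diag}(-1,-1,1)$.

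A sequence of pairs $(x_k,g_k)$ is called a *run* if $g_{k+1}^{\mathrm T}s_k=0>g_k^{\mathrm T}s_k$ and each $s_{k+1}$ is a positive multiple of $d(g_{k+1},s_k,y_k)$. Suppose that a run begins with a steepest descent step and that the $g_k$ are the gradients of a strictly convex function at the $x_k$. Then the run is the output of Algorithm 2.1 with exact searches. Runs are preserved when the same scaling or orthogonal map is applied to all $x_k$ and $g_k$.

For data $(x_i,g_i,f_i)$ put

$$B_{ij}=f_i-f_j-g_j^{\mathrm T}(x_i-x_j),\qquad Q_{ij}=\frac{\|g_i-g_j\|^2}{L}+\mu\|x_i-x_j\|^2 .$$

The data are called *admissible* if $B_{ij}\ge Q_{ij}$ for all $i,j$.

**LEMMA 4.1.** *Let $0<\mu\le L/2$. For bounded, finite or countable, admissible data there is a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

*Proof.* By [10, Theorem 4], and [7, Lemma 3.4] for bounded countable data, it suffices that

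$$2(1-\mu/L)B_{ij}\ge Q_{ij}-2(\mu/L)(g_i-g_j)^{\mathrm T}(x_i-x_j).$$

This holds because the last inner product equals $B_{ij}+B_{ji}\ge0$. ∎

We first construct the orbit.

**LEMMA 4.2.** *Let $\delta,\tau,\chi>0$ be sufficiently small, and put $H=1/(\chi\delta^2)$ and $r=1-\tau/H$. There is a run $(x_k,g_k)_{k\in\mathbb Z}$ in $\mathbb R^3$ with $x_{k+3}=rJx_k$ and $g_{k+3}=rJg_k$ that has the following properties for $|k|\le9$, where $f_k=\frac12g_k^{\mathrm T}x_k$.*

1. *$g_k=(O(\delta),1+O(\chi\delta^2))$, $x_k=(O(1/\delta),H+O(1))$ and $c\delta\le m_k\le C\delta$.*
2. *$c\tau\le f_{k-1}-f_k\le C\tau$.*
3. *$g_k^{\mathrm T}(x_k-x_i)\ge c$ for $i\in\{k-3,k-2,k+1,k+2\}$.*

*Proof.* We prescribe the gradients, solve for the steps, and then adjust three parameters $\omega,w_1,w_2$.

*The gradients.* For $0<\omega<1/2$ let

$$h_0=\big(\sqrt{3/4-\omega^2},\,\omega\big),\qquad h_1=(0,2),\qquad h_2=(0,1)-h_0,\qquad h_{k+3}=-h_k .$$

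The differences $z_k=h_{k+1}-h_k$ satisfy

$$z_1=z_0-3z_{-1},\quad z_2=\tfrac13(z_1-z_0),\quad z_3=3z_2-z_1,\quad h_{k+1}=\tfrac12(z_{k-1}+z_k-z_{k+1}), \tag{4.1}$$

and consecutive $z_k$ are linearly independent. With $w_0=0$, put

$$g_k=(\delta h_k,\ 1+\chi\delta^2w_k),\qquad k=0,1,2,$$

and extend the sequence by $g_{k+3}=rJg_k$.

*The steps.* Define $n_k=(u_k/\delta,\zeta_k)$ by

$$y_{k-1}^{\mathrm T}n_k=0,\qquad y_k^{\mathrm T}n_k=1,\qquad g_{k+1}^{\mathrm T}n_k=0. \tag{4.2}$$

Let $t_k$ and $p_k$ be given by (2.1) for $g_{k+1}$ and $y_k$, and put

$$s_k=\Delta_kn_k,\qquad\Delta_k=\frac{g_{k+2}^{\mathrm T}p_k}{t_k\big(g_{k+2}^{\mathrm T}n_k-g_{k+2}^{\mathrm T}y_k/\|y_k\|^2\big)}. \tag{4.3}$$

We check that these definitions make sense near the *base point* $\delta=\tau=\chi=0$. The first component of $y_k$ is $\delta$ times a smooth function of the parameters, and the second is $\chi\delta^2$ times such a function. Hence (4.2) is a linear system for $(u_k,\zeta_k)$ with smooth coefficients. At the base point it reads

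$$z_{k-1}^{\mathrm T}u_k=0,\qquad z_k^{\mathrm T}u_k=1,\qquad\zeta_k=-h_{k+1}^{\mathrm T}u_k,$$

which is nonsingular. By (4.1), the numbers $\beta_k=z_{k+1}^{\mathrm T}u_k$ are $1,\frac13,3$ for $k=0,1,2$, and $\zeta_k=(\beta_k-1)/2$.

After cancellation of $\delta^2$, the quotients $t_k$ and $g_{k+2}^{\mathrm T}y_k/\|y_k\|^2$ are also smooth. At the base point $g_{k+2}^{\mathrm T}p_k=1$, and

$$t_k=\frac{h_{k+1}^{\mathrm T}z_k}{\|z_k\|^2},\qquad\frac1{\Delta_k}=t_k\Big(\beta_k-\frac{h_{k+2}^{\mathrm T}z_k}{\|z_k\|^2}\Big).$$

Substitution gives the following values.

| $k$ | $t_k$ | $\Delta_k$ | $\zeta_k$ |
|---|---|---|---|
| 0 | $(16-8\omega)/(19-16\omega)$ | $2/t_0^2$ | $0$ |
| 1 | $-1/(7+8\omega)$ | $3(7+8\omega)^2/(2+4\omega)$ | $-1/3$ |
| 2 | $\omega$ | $1/\omega$ | $1$ |

Thus $\Delta_k$ is smooth and positive near the base point. The definitions also give $s_{k+3}=rJs_k$.

By (4.2), $g_{k+1}^{\mathrm T}s_k=0$ and $g_k^{\mathrm T}s_k=-\Delta_k<0$. By (2.2) and (4.3), the vector $d(g_{k+1},s_k,y_k)$ is orthogonal to the independent vectors $y_k$ and $g_{k+2}$. So is $s_{k+1}$. Both have negative inner product with $g_{k+1}$, so they define the same ray. Hence these steps and gradients form a run.

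*The positions.* Let $X_0$ be the horizontal projection of $-(s_0+s_1+s_2)/(1+r)$, and let $X_{k+1}=X_k+s_k$. The products $g_i^{\mathrm T}X_j$ are smooth near the base point, and at the base point they do not depend on $w_1,w_2$. We impose the three equations

$$e_3^{\mathrm T}(s_0+s_1+s_2)=-\tau,\qquad w_k+g_k^{\mathrm T}X_k-g_0^{\mathrm T}X_0=-\frac{k\tau}2\quad(k=1,2). \tag{4.4}$$

At the base point the first left-hand side is

$$V(\omega)=\Delta_2-\frac{\Delta_1}3=-\frac{64\omega^3+112\omega^2+45\omega-2}{\omega(2+4\omega)} .$$

This has a simple zero $\omega_*\in(0,1/20)$, and the other two equations then determine $w_1,w_2$. The Jacobian with respect to $(\omega,w_1,w_2)$ is triangular with diagonal $V'(\omega_*),1,1$. By the implicit function theorem, (4.4) has a solution that depends smoothly on $(\delta,\tau,\chi)$ near the base point.

Put $x_k=X_k+He_3$. Since $H-\tau=rH$, we get $x_3=rJx_0$, and hence $x_{k+3}=rJx_k$ for all $k$. Property 1 follows, because $m_k=1/\|n_k\|$.

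For $k=0,1,2$ we have $2f_k=H+w_k+g_k^{\mathrm T}X_k$. Thus (4.4) gives $f_0-f_1=f_1-f_2=\tau/4$. Moreover,

$$f_0-f_3=(1-r^2)f_0=\tau(1+O(1/H)).$$

Together with $f_{k+3}=r^2f_k$, this proves property 2.

At the base point, (4.2) and $z_{k+2}=-z_{k-1}$ show that $g_j^{\mathrm T}n_k$ equals $-1,-1,0,\beta_k,\beta_k$ for $j=k-1,\dots,k+3$. The four quantities in property 3 therefore tend to

$$\beta_{k-3}\Delta_{k-3}+\beta_{k-2}\Delta_{k-2},\qquad\beta_{k-2}\Delta_{k-2},\qquad\Delta_k,\qquad\Delta_k+\Delta_{k+1},$$

all of which are positive. ∎

**LEMMA 4.3.** *There is an absolute constant $C_0$ with the following property. If*

$$\tau\ge C_0\Big(\frac{\delta^2}L+\frac\mu{\delta^2}\Big),\qquad\frac{C_0}L\le H\le\frac1{C_0\mu}, \tag{4.5}$$

*then the data $(x_k,g_k,f_k)_{k\ge0}$ of Lemma 4.2, together with $(0,0,0)$, satisfy $B_{ij}\ge2Q_{ij}$.*

*Proof.* Six steps multiply $x_k$ and $g_k$ by $r^2$. Hence any ordered pair of data has the form

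$$(ax_i,ag_i,a^2f_i),\qquad(bx_j,bg_j,b^2f_j),$$

with $a,b\ge0$, $0\le j\le5$ and $j-3\le i\le j+2$. Since $g_j^{\mathrm T}x_j=2f_j$, this pair has

$$B=(a-b)^2f_j+a^2(f_i-f_j)+ab\,g_j^{\mathrm T}(x_j-x_i).$$

Let $A=\min\{a,b\}^2$ if $i\ne j$, and $A=0$ if $i=j$. We claim that

$$B\ge c\big(H(a-b)^2+\tau A\big).$$

For $i=j$ this follows from $f_j=H/2+O(1)$. For $i=j-1$ the last term of $B$ vanishes and property 2 applies. In the other cases the last term is at least $c\,ab$. The middle term is at least $-C\tau((a-b)^2+2ab)$, which is absorbed by the other two since $\tau$ is small.

On the other hand, property 1 gives

$$Q\le C\Big(\frac1L+\mu H^2\Big)(a-b)^2+C\Big(\frac{\delta^2}L+\frac\mu{\delta^2}\Big)A.$$

Comparing the two bounds proves the lemma. ∎

The orbit must be reached from a steepest descent step. For this purpose we extend runs backwards.

**LEMMA 4.4.** *Let a run begin at $(x,g)$, with $\|g\|\le1.1$, in the unit direction $v$. Put $m=-g^{\mathrm T}v$ and $\bar g=g+mv$, and suppose that $\bar g\ne0$. Let $e$ be a unit vector orthogonal to $g$ and $v$, and let $0<Y\le\ell m^2/5$. Then there is $b\in(0,m/(2\|\bar g\|^2)]$ such that, with*

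$$s=\ell\Big(v+e+\frac{m\bar g}{\|\bar g\|^2}\Big),\qquad y=Y(e+b\bar g),$$

*prefixing $(x-s,g-y)$ gives a run. Moreover, $s^{\mathrm T}y=\ell Y(1+bm)$.*

*Proof.* The vectors $v,e,\bar g$ are mutually orthogonal. This gives $g^{\mathrm T}s=0$ and the formula for $s^{\mathrm T}y$. Since $4\|\bar g\|^2+m^2\le5$, the intermediate value theorem yields $b$ in the stated interval with

$$b\ell(m-b\|\bar g\|^2)=Y(1+b^2\|\bar g\|^2).$$

For this $b$ we have $t=g^{\mathrm T}y/\|y\|^2>0$ and $t\ell(m-b\|\bar g\|^2)=\|\bar g\|^2$. Hence

$$-g+ts=(m+t\ell)v+t\ell(e+b\bar g),$$

and (2.2) gives $d(g,s,y)=(m+t\ell)v$. ∎

**LEMMA 4.5.** *There is an absolute constant $\eta>0$ with the following property. Let admissible data in $\mathbb R^3$ contain a run beginning at $(x_0,g_0,f_0)$, and let $\ell>0$. Suppose that*

$$\big|\|g_0\|-1\big|\le\eta,\quad m_0\le\eta,\quad\ell m_0^2\ge5,\quad\mu\ell\le\eta,\quad L\ell\ge1/\eta .$$

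*Suppose also that every $x_j$ is within $\eta\ell$ of $x_0$, and every $g_j$ is within $\eta$ of the segment $[0,g_0]$. Then two points within $3\ell$ of $x_0$ can be prefixed so that the data remain admissible and the run begins with a steepest descent step, at the value $f_0+\ell$.*

*Proof.* Apply Lemma 4.4 with $Y=1$ to obtain $(x_{-1},g_{-1})$. Let $s_{-2}$ be the projection of $s_{-1}$ onto $g_{-1}^\perp$, and put

$$x_{-2}=x_{-1}-s_{-2},\quad g_{-2}=\frac{g_{-1}^{\mathrm T}s_{-1}}{\|s_{-2}\|^2}s_{-2},\quad f_{-1}=f_0+\frac\ell2,\quad f_{-2}=f_0+\ell .$$

Then $s_{-2}$ is a positive multiple of $-g_{-2}$, and $y_{-2}^{\mathrm T}s_{-1}=0$. Both $s_{-1}$ and $d(g_{-1},s_{-2},y_{-2})$ are descent directions orthogonal to $y_{-2}$ in the plane spanned by $g_{-1}$ and $s_{-2}$. So we have a run.

Admissibility of the old data gives $f_j-f_0=O(\eta\ell)$. In the orthonormal basis $v,e,\bar g/\|\bar g\|$, the data are as follows up to errors $O(\eta)$, with $0\le\lambda_j\le1$.

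| index | $(x-x_0)/\ell$ | $g$ | $(f-f_0)/\ell$ |
|---|---|---|---|
| old $j$ | $(0,0,0)$ | $(0,0,\lambda_j)$ | $0$ |
| $-1$ | $-(1,1,0)$ | $(0,-1,1)$ | $1/2$ |
| $-2$ | $-(2,\frac32,\frac12)$ | $-\frac13(2,1,1)$ | $1$ |

Up to $O(\eta\ell)$, each of $B_{-1,j}$, $B_{j,-1}$, $B_{-1,-2}$ and $B_{-2,-1}$ equals $\ell/2$, while $B_{-2,j}=(1+\lambda_j/2)\ell$ and $B_{j,-2}=\ell$. The corresponding values of $Q$ are $O(1/L+\mu\ell^2)=O(\eta\ell)$. Hence the data are admissible when $\eta$ is small. ∎

**THEOREM 4.1.** *There are absolute constants $c,C>0$ with the following property. If $0<\mu\le c\min\{L,1/L\}$, then there are a $\mu$-strongly convex function on $\mathbb R^3$ with $L$-Lipschitz gradient and a nonoptimal starting point for which Algorithm 2.1 with exact searches satisfies*

$$E_k\ge c\Big(1-\frac{C\mu}{\sqrt\kappa}\Big)^kE_0\qquad\text{for all }k\ge0 .$$

*Proof.* Let $K$ be a large absolute constant, and take

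$$\delta=(L\mu)^{1/4},\qquad\tau=\chi=K/\sqrt\kappa .$$

Then $H=1/(K\mu)$ and $\delta^2/L=\mu/\delta^2=1/\sqrt\kappa$. If $K\ge2C_0$ and $c$ is small in terms of $K$, then Lemma 4.2 applies and (4.5) holds.

The data of Lemma 4.3 have $\|x_j-x_0\|=O(H)$, and their gradients lie within $O(\delta)$ of $[0,g_0]$. Put $\ell=K_1H$, where the absolute constant $K_1$ is chosen, independently of $K$, so that $\|x_j-x_0\|\le\eta\ell$. Then $\mu\ell=K_1/K$ and $L\ell=K_1\kappa/K$, while $\ell m_0^2$ is of order $K_1/\chi$. Thus Lemma 4.5 applies when $K\ge K_1/\eta$ and $c$ is small.

Lemma 4.1 now gives a function with minimum value $0$ on which the algorithm follows the extended run. The initial error is $f_0+\ell=O(f_0)$. Along the orbit $f_k\ge r^{2k}f_0$, and $1-r=K^2\mu/\sqrt\kappa$. This proves the theorem. ∎

**REMARK 4.1.** In this range $L\le\sqrt\kappa$, so Theorem 4.1 matches Theorem 3.2. We may also fix a large $\kappa$ and let $\mu\to0$. Hence the number of iterations cannot be bounded in terms of the condition number and the relative accuracy alone. Exact steps are Wolfe steps when $\rho\le1/(2\sqrt\kappa)$. For all sufficiently small $\rho$, the term $1/\mu$ in Theorem 3.1 is therefore necessary as well.

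For the convex bound a different entry is needed. The two steps used above have length at least of order $\delta^{-2}$, whereas the hexagon has size $\delta^{-1}$, so they would make $D$ too large. We avoid this by inserting a zigzag along which the slope $m_k$ changes gradually.

**THEOREM 4.2.** *There is an absolute constant $c>0$ with the following property. If $L,D>0$ and $0<\varepsilon\le cD^2\min\{1,L\}$, then there are a strictly convex function on $\mathbb R^3$ and a starting point that satisfy Assumption 3.1, for which Algorithm 2.1 with exact searches has*

$$E_k>\varepsilon\qquad\text{for all }k\le cLD^6/\varepsilon^3 .$$

*Proof.* Let $R$ be such that $R$ and $LR$ exceed a large absolute constant. An auxiliary $\mu>0$ will be chosen small after all the other parameters.

*The slow part.* Apply Lemma 4.2 with $\delta=1/R$, $\tau=2C_0/(LR^2)$ and a small absolute constant $\chi$. Then $H=R^2/\chi$, and (4.5) holds for small $\mu$. Keep only the data with $0\le k\le N$, where $N=\lceil3R/\tau\rceil$. For $0\le j\le N$ we have $r^j=1-j\tau/H+O(R^2/H^2)$. Hence the retained data satisfy

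$$g_k=e_3+O(\delta),\quad x_k=\big(O(R),\,H-k\tau/3+O(1)\big),\quad f_k=f_0-k\tau/3+O(1).$$

Add the minimizer $(x_*,g_*,f_*)=((H-3R)e_3,\,0,\,f_0-2R)$. Then $B_{k*}\ge R-O(1)$ and $B_{*k}=R+O(1)$.

We call these data, including the minimizer, *old*. Their points have diameter $O(R)$. By Lemma 4.3 and the size of $LR$, distinct old data satisfy

$$B_{ij}>2\|g_i-g_j\|^2/L. \tag{4.6}$$

*The zigzag.* Let $K$ be a large absolute constant. In this part and the next, the constants in $O(\cdot)$ do not depend on $K$. We may assume $R\ge K^3$. Put $Y_j=K^j\delta$, and let $M$ be the largest integer with $Y_M\le K^{-3}$. For $1\le j\le M$ put

$$\ell_j=\frac{K^2}{Y_{j-1}}+K^4RY_{j-1}.$$

Then $\sum_j\ell_j\le3K^2R$, and $\ell_j\ge KR$ for $j\le2$.

The direction of $s_0$ is within $O(\delta)$ of a horizontal unit vector $v_0$. Let $v_1$ be a horizontal unit vector at angle $\pi/4$ to $v_0$. Put $v_{j+2}=v_j$ and $\bar e_j=\sqrt2v_j-v_{j-1}$. Then $\bar e_j$ is a horizontal unit vector with

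$$\bar e_j^{\mathrm T}v_{j-1}=0,\qquad\bar e_j^{\mathrm T}v_j=1/\sqrt2. \tag{4.7}$$

For $j=1,\dots,M$ we prefix a point $(x_{-j},g_{-j})$ by Lemma 4.4, with $\ell=\ell_j$ and $Y=Y_j$. We maintain the estimates

$$\|g_{-j}-e_3\|\le C_1Y_j,\quad\Big\|\frac{s_{-j}}{\|s_{-j}\|}-v_j\Big\|\le C_1Y_j,\quad\frac{Y_j}{C_1}\le m_{-j}\le C_1Y_j, \tag{4.8}$$

where $C_1\ge2$ is an absolute constant for which they hold at $j=0$.

Suppose that (4.8) holds at $j-1$. Then $\ell_jm_{1-j}^2\ge KY_j/C_1^2\ge5Y_j$, so Lemma 4.4 applies. One choice of sign gives $e=\bar e_j+O(Y_{j-1})$, and then

$$y_{-j}=Y_j\big(\bar e_j+O(Y_{j-1})\big),\qquad s_{-j}=\ell_j\big(\sqrt2v_j+O(Y_{j-1})\big). \tag{4.9}$$

Since $Y_{j-1}=Y_j/K$, this implies (4.8) at $j$ when $K$ is large. It also gives $\|g_{-j}-g_{-l}\|\le2Y_j$ for $0\le l<j$.

*Admissibility.* Put $\Delta_{-j}=s_{-j}^{\mathrm T}y_{-j}\ge\ell_jY_j$ and $f_{-j}=f_{1-j}+\Delta_{-j}/2$. For every index $i$ present before $-j$ is added,

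$$\begin{aligned}B_{-j,i}&=B_{1-j,i}+\Delta_{-j}/2+g_i^{\mathrm T}s_{-j},\\ B_{i,-j}&=B_{i,1-j}+\Delta_{-j}/2+y_{-j}^{\mathrm T}(x_i-x_{1-j}).\end{aligned} \tag{4.10}$$

The term $g_i^{\mathrm T}s_{-j}$ vanishes for $i=*$. Otherwise it equals $(g_i-g_{1-j})^{\mathrm T}s_{-j}=O(\ell_jY_j/K)$.

If $i$ belongs to the zigzag, then $x_i-x_{1-j}$ is a sum of some of the steps $s_{-l}$ with $1\le l<j$. If $i$ is old, it is the sum of all these steps and a vector of norm $O(R)$. By (4.9),

$$y_{-j}^{\mathrm T}s_{-l}=Y_j\ell_l\big(\sqrt2\,\bar e_j^{\mathrm T}v_l+O(Y_{j-1})\big).$$

The main terms are nonnegative by (4.7). The errors add up to $O(K^2RY_jY_{j-1})=O(\ell_jY_j/K^2)$.

The additional vector for old $i$ contributes $O(RY_j)$. If $j\le2$, this is $O(\ell_jY_j/K)$. If $j\ge3$, it is outweighed by the main term $Y_j\ell_l\ge KRY_j$, where $l\in\{1,2\}$ has the parity of $j$.

For large $K$, both increments in (4.10) are therefore at least

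$$\ell_jY_j/4\ge K^3RY_j^2/4>8Y_j^2/L .$$

For old $i$ we have $\|g_i-g_{-j}\|^2\le2\|g_i-g_0\|^2+8Y_j^2$, and for earlier zigzag indices $i$ we have $\|g_i-g_{-j}\|^2\le4Y_j^2$. With (4.6), it follows that all distinct data satisfy $B_{ii'}>\|g_i-g_{i'}\|^2/L$. There are finitely many data, so they are admissible for small $\mu>0$.

*Completion.* Apply Lemma 4.5 at the point $x_{-M}$ with $\ell=K^9R$. Its hypotheses hold for large $K$ and small $\mu$, by (4.8), the bounds $K^{-4}<Y_M\le K^{-3}$, and the bound $O(K^2R)$ on the diameter of the points. Now fix $K$.

Lemma 4.1 gives a strictly convex function with minimum value $f_*$ on which the algorithm follows our run. The initial error is $O(R)$, and all the data points lie in a ball $\mathcal B$ of radius $O(R)$. Add $\frac L2\mathrm{dist}(x,\mathcal B)^2$ to this function and call the result $\tilde f$. The run and the minimizer do not change, and $\nabla\tilde f$ is $2L$-Lipschitz.

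The initial level set of $\tilde f$ lies within distance $O(\sqrt{R/L})=O(R)$ of $\mathcal B$. Hence its diameter is at most $C_2R$ for an absolute constant $C_2$. The error remains at least $R/2$ for $N\ge3LR^3/(2C_0)$ iterations.

Finally, carry out this construction with $L/2$ in place of $L$ and with $R=D^2/(4C_2^2\varepsilon)$. The hypothesis on $\varepsilon$ makes $R$ and $LR$ large enough. Put $f(x)=\lambda^2\tilde f(x/\lambda)$ with $\lambda=D/(C_2R)$. This preserves the Lipschitz constant and scales the run by $\lambda$, so Assumption 3.1 holds. The error remains at least $\lambda^2R/2=2\varepsilon$ for at least $cLD^6/\varepsilon^3$ iterations. ∎

## 5. Conclusion

With exact line searches, STCG has worst-case complexity of order $\varepsilon^{-3}$ on convex functions with Lipschitz gradient and bounded level set. On strongly convex functions with fixed $L$ and small $\mu$, it needs of order $\mu^{-3/2}$ iterations per digit. Wolfe searches, with a restart test and without the acceleration step, reduce these counts to $O(\varepsilon^{-1})$ and $O(\mu^{-1})$.

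The difference comes from the term $q_k$ in (3.2). Condition (1.3) bounds $q_k$ by a fixed multiple of the decrease in $f$. An exact search may instead follow a long, nearly flat stretch, and (2.2) carries that long step into the next direction.

Our examples have Lipschitz gradients, and the convex example depends on $\varepsilon$. We have not determined the complexity under a Lipschitz Hessian, or for Wolfe searches followed by the acceleration step.
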